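\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\intr}{int}

\begin{document}
\title{On the universality of domains of attraction of discrete-time polynomial systems on undirected hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Perron--Frobenius theorem for tensors provides conservative boxes inside the domain of attraction of a discrete-time polynomial system on a hypergraph. This paper shows that the exact domain has no effective description, even when the tensors are supersymmetric and all their entries are positive rationals. Let $k\ge3$ and $m\ge1$. Firstly, we construct one such system on a $k$-uniform hypergraph for which every closed subset of $[0,1]^m$ is an affine section of the boundary of the domain of attraction of the origin. For this system it is undecidable whether a given rational open box lies in the domain, and some box in the domain has no semialgebraic certificate. Next, we construct one such system with hyperedges of sizes $k$ and $k+1$ for which every relatively open subset of $[0,1]^m$ is an affine section of the domain itself. For this system it is undecidable whether a given positive rational state converges to the origin. The section and undecidability results also hold on connected simple hypergraphs with one coupling constant per hyperedge size. The systems have no pairwise term, and the results concern exact rather than approximate descriptions.
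\end{abstract}

\begin{IEEEkeywords}
Hypergraphs, Polynomial systems, Positive tensors, Domain of attraction, Undecidability, Positivstellensatz
\end{IEEEkeywords}

\section{Introduction}
Group interactions in epidemics, ecology and chemical kinetics lead to polynomial systems whose coefficients are the adjacency tensors of a hypergraph \cite{bick,cui}. A basic question about such a system is which initial states die out. For a linear system on an undirected graph, the answer is given by the eigenvalues and eigenvectors of the adjacency matrix. A central aim of the tensor approach is to obtain a similar answer for hypergraphs, directly from the weights.

There are two main results in this direction. Chen \cite{chen} computed the domain of attraction of $x^+=Ax^{k-1}$ exactly, in terms of Z-eigenpairs, when $A$ is orthogonally decomposable. Cui, Zhang, Jard\'on-Kojakhmetov and Cao \cite{cui} treated irreducible tensors. They showed that a Perron-Z-eigenpair $(\lambda,\delta)$ of $|A|$ places the box $\max_j|x_j|/\delta_j<\lambda^{-1/(k-2)}$ inside the domain, and they obtained similar boxes on non-uniform hypergraphs. They point out that these estimates are conservative, as is their recent bound for continuous-time systems \cite{cui26}. It is natural to hope for an exact criterion at least on undirected hypergraphs with positive weights. In that case taking absolute values loses nothing, the map is monotone on the nonnegative orthant, and it is a gradient map.

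Several negative results are known for other classes of systems. Inclusion of a ball in the domain of attraction of a cubic vector field is NP-hard \cite{amt}. Domains of attraction of analytic systems can be non-computable \cite{gz}. Global asymptotic stability of homogeneous polynomial vector fields is undecidable \cite{sll}. Two results allow nonnegative coefficients. Rosenfeld \cite{ros} proved undecidability for the growth rate of a bilinear system, which is a maximum over all bracketings and does not come from a single orbit. Moosbrugger \cite{moos} proved that one cannot decide whether one coordinate of a polynomial orbit ever exceeds another. The orbits in that proof grow without bound whether or not the simulated machine halts. To our knowledge, no earlier result of this type concerns domains of attraction of systems with positive tensors, symmetric or not.

Positivity is a real obstacle here. For a homogeneous system with a positive tensor, convergence to the origin and divergence to infinity of a nonnegative state are both detected in finite time. An undecidable family of orbits must therefore contain orbits that stay \emph{exactly} on the boundary of the domain of attraction forever, although all transversal errors are amplified.

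\emph{The contributions are the following.} Let $k\ge3$. In all statements the tensors are supersymmetric with positive rational entries, and there is no pairwise term.
\begin{enumerate}
\item Every polynomial map with positive rational coefficients and suitable degrees is reproduced, on a compact set of positive initial states and up to a time dilation, by a system on an undirected hypergraph (Theorem~\ref{thm:real}).
\item For each $m$, one $k$-uniform system has every closed subset of $[0,1]^m$ as an affine section of the boundary of its domain of attraction (Theorem~\ref{thm:uni}). Whether a box of the form used in \cite{cui} lies in the domain is undecidable (Corollary~\ref{cor:box}).
\item For each $m$, one system with hyperedges of sizes $k$ and $k+1$ has every relatively open subset of $[0,1]^m$ as an affine section of its domain of attraction. Convergence of a given state to the origin is undecidable (Theorem~\ref{thm:non}).
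\end{enumerate}
Sections of a boundary are always closed, and sections of the domain are always open. Hence items 2) and 3) determine completely which sections can occur. The idea of placing arbitrary dynamics on an unordered hypersurface goes back to Smale's work on competitive systems \cite{smale}. The main new steps are the supersymmetric realization in Section~\ref{sec:real}, and two scalar systems with positive realizations, in Sections~\ref{sec:uni} and~\ref{sec:non}, that let an orbit leave the boundary exactly when a computation accepts.

\emph{Notation:} $\R_+$ and $\R_{++}$ are the nonnegative and the positive reals. A vector, matrix or tensor is \emph{positive} if all its entries are strictly positive. Inequalities and absolute values are entrywise, $\one$ is the all-ones vector, and $F^t$ is the $t$-th iterate of a map $F$. We put $\sat(r)=\min(1,\max(0,r))$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

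\section{Preliminaries on tensors and hypergraphs}
We write $\R^{[k,n]}$ for the tensors of order $k$ and dimension $n$, and
$(Ax^{k-1})_i=\sum_{i_2,\dots,i_k}A_{ii_2\cdots i_k}x_{i_2}\cdots x_{i_k}$.
A tensor is supersymmetric if it is invariant under permutations of its indices. Such tensors describe undirected weighted hypergraphs. Positive tensors are irreducible in the sense of \cite{cui}. For $k\ge 3$ we study
\begin{align}
x^+&=Ax^{k-1},&&A\in\R^{[k,N]},\label{eq:uni}\\
x^+&=A_kx^{k}+A_{k-1}x^{k-1},&&A_i\in\R^{[i+1,N]}.\label{eq:non}
\end{align}
The origin is locally asymptotically stable in both cases, and $\D$ denotes its domain of attraction. For $\delta\in\R^N_{++}$ we put $\B(\delta)=\{x:\max_j|x_j|/\delta_j<1\}$.

A \emph{simple} hypergraph is a family $\mathcal E$ of sets of vertices. With coupling constants $\beta_i>0$ it carries the system
\begin{equation}\label{eq:simple}
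x_v^+=\sum_{e\in\mathcal E,\;e\ni v}\beta_{|e|-1}\prod_{u\in e\setminus\{v\}}x_u .
\end{equation}

A polynomial is \emph{$[d,\bar d]$-positive} if every monomial of degree between $d$ and $\bar d$ has a positive rational coefficient and no other monomial occurs. For $d=\bar d$ we call it a \emph{positive form}. These terms apply to maps componentwise.

\begin{lemma}\label{lem:basic}
Let $F$ be homogeneous of degree $d\ge2$ with nonnegative coefficients, and let $\delta$ be positive.
\begin{enumerate}
\item[(a)] If the orbit of $\delta$ is bounded, then $\B(\delta)\subset\D$. If, in addition, it does not tend to the origin, then $\delta\in\partial\D$.
\item[(b)] If the orbit of $\mu\delta$ is unbounded for some $\mu\in(0,1)$, then $\B(\delta)\not\subset\D$ and $\delta\notin\overline\D$.
\item[(c)] Suppose that $F$ is a positive form, and take rationals $c,C>0$ with $c\|x\|_1^d\le\|F(x)\|_1\le C\|x\|_1^d$ for $x\ge0$. The orbit of $x\ge0$ is unbounded if and only if $c\|F^t(x)\|_1^{d-1}>1$ for some $t$. In particular, (b) applies whenever the orbit of $\delta$ is unbounded.
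\end{enumerate}
\end{lemma}
\begin{proof}
We have $|F(x)|\le F(|x|)$ and $F^t(\mu x)=\mu^{d^t}F^t(x)$, and $F$ is monotone on the nonnegative orthant. This gives (a) and (b). Once $c\|x\|_1^{d-1}>1$, the norms grow at least geometrically. This condition is open, which gives (c).
\end{proof}

\begin{lemma}[Handelman \cite{han}]\label{lem:han}
Let $\{\ell_1\ge0,\dots,\ell_q\ge0\}$ be a compact polytope with nonempty interior, where the $\ell_j$ are affine. Every polynomial that is positive on this polytope is a nonnegative linear combination of products of the $\ell_j$.
\end{lemma}

A rational vector that is a nonnegative combination of rational vectors is such a combination with rational coefficients. We use this fact without comment.

Finally, we fix a parametrization of open sets. For a binary sequence $\omega$ put $\theta(\omega)=\sum_{j\ge0}3\omega_j4^{-j-1}$, and let $\Theta\subset[0,1]$ be the set of these numbers. Fix a standard enumeration of the oracle programs that list open sup-norm balls in $\R^m$ with rational centers and radii. If $\omega=1^e0\,\omega'$, let $U_{\theta(\omega)}$ be the part of $[0,1]^m$ covered by the balls that program $e$ lists with oracle $\omega'$. For $\omega=111\cdots$, let it be empty. This family has two properties.
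\begin{enumerate}
\item[(U1)] Every relatively open subset of $[0,1]^m$ equals $U_\theta$ for some $\theta\in\Theta$, because the oracle can contain the list of balls.
\item[(U2)] From a Turing machine one can compute a rational $\theta=1-4^{-e}\in\Theta$ such that $U_\theta=[0,1]^m$ if the machine halts and $U_\theta=\emptyset$ otherwise.
\end{enumerate}

\section{Discrete-time polynomial systems on undirected hypergraphs}\label{sec:real}
We first show that neither symmetry nor small hyperedges restrict the dynamics of positive systems. Put $s=k-1$. Let $\cS=\{s\}$ for \eqref{eq:uni} and $\cS=\{s,s+1\}$ for \eqref{eq:non}, and put $\bar s=\max\cS$.

\begin{thm}\label{thm:real}
Let $L\ge4$ be even and $n\ge2$. Let $F:\R^n\to\R^n$ be $[s^L,\bar s^L]$-positive, and let $\mathcal X\subset\R^n_{++}$ be compact. There exist positive supersymmetric rational tensors $A_i\in\R^{[i+1,N]}$ for $i\in\cS$, rational matrices $\Phi,\Pi$ with $\Pi\Phi=I$ and $\Phi\mathcal X\subset\R^N_{++}$, and a constant $C$, such that $\A(x)=\sum_{i\in\cS}A_ix^i$ satisfies
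\begin{equation}\label{eq:real}
\Pi\A^{Lt}(\Phi x)=F^t(x),\qquad \|\A^{Lt}(\Phi x)\|_1\le C\|F^t(x)\|_1\qquad(x\in\mathcal X,\ t\ge0).
\end{equation}
In particular, the $\A$-orbit of $\Phi x$ is bounded, or tends to the origin, exactly when the $F$-orbit of $x$ does.
\end{thm}

\begin{proof}
\emph{Step 1: factorization.} In any dimension, put $\Psi(v)=(v^{\otimes i})_{i\in\cS}$ and $P_\tau=I+\tau\one\one^\top$. Let $d=s^L$. The components of $\Psi^L(x)$ are the monomials of degrees between $s^L$ and $\bar s^L$, with repetitions. All these degrees occur, because the sums of $s$ or $\bar s$ integers from $[s^l,\bar s^l]$ fill $[s^{l+1},\bar s^{l+1}]$. Hence $F=M_0\Psi^L$ for a positive rational matrix $M_0$.

Each of the $n$ distinct monomials $x_j^{d-1}x_{j+1}$, with indices modulo $n$, occurs at least twice. So one column of $M_0$ for each of them can be chosen to be any sufficiently small positive rational vector. We choose small multiples of the columns of $P_{\tau'}$, where $\tau'>0$ is so small that $P_{\tau'}^{-1}\mathcal X\subset\R^n_{++}$.

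Put $S(v)=P_\tau\Psi(P_\tau v)$. Then $S^L=G_\tau\Psi^L$ for a matrix $G_\tau$ that is polynomial in $\tau$, with $G_0=I$. Fix a small rational $\tau>0$. Then $M=M_0G_\tau^{-1}$ is positive and $F=MS^L$. Moreover, the inverse of the submatrix formed by the $n$ chosen columns of $M$ still maps $\mathcal X$ into $\R^n_{++}$. Padding this inverse with zeros gives a matrix $J$ with $MJ=I$ and $Jx\ge0$ on $\mathcal X$.

Let $V_0$ be the target space of $S^L$, and let $V_l$ be the target space of $S^l$ for $0<l<L$. Indices $l$ are now taken modulo $L$. Define $Q_l:V_l\to V_{l+1}$ by $Q_0=S\circ M$ and $Q_l=S$ for $l\neq0$. Then
\begin{equation}\label{eq:fact}
M\,Q_{L-1}\circ\cdots\circ Q_0=F\circ M .
\end{equation}
Let $q_{l,i}$ be the symmetric $i$-linear map of the part of $Q_l$ of degree $i$. Its entries are positive. By the form of $S$, there are positive rational vectors $\rho_l$ and numbers $\kappa_l>0$ with
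\begin{equation}\label{eq:rank}
\one^\top q_{l,i}(v_1,\dots,v_i)=\kappa_l\prod_{j=1}^i\rho_l^\top v_j .
\end{equation}

\emph{Step 2: symmetrization.} Let $\R^N=\bigoplus_lV_l$. Define a positive block matrix $Z$ by
\[
Z_{l+1,l}=\one\rho_l^\top,\qquad Z_{l,l+1}=(\bar s+1)\rho_l\one^\top,
\]
and let all its other entries be equal to a large rational $\mu$. For small rational $\epsilon>0$ we claim that there is a rational matrix $E=I+\epsilon Z+O(\epsilon^2)$ whose Gram matrix $\Gamma=E^\top E$ satisfies
\begin{equation}\label{eq:gram}
\Gamma_{l,l+1}=\epsilon(\bar s+2)\rho_l\one^\top\quad\text{for all }l .
\end{equation}
Indeed, $I+\epsilon Z$ satisfies \eqref{eq:gram} up to $O(\epsilon^2)$. Keep its block columns $E_l$ for even $l$. For odd $l$, add $[E_{l-1}\ E_{l+1}]X_l$ to the $l$-th block column. The two conditions involving this column form a linear system for $X_l$ with matrix $I+O(\epsilon)$ and right-hand side $O(\epsilon^2)$. This proves the claim. For small $\epsilon$, the matrix $E$ is positive and invertible.

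For $i\in\cS$, define a symmetric $(i+1)$-linear form $T$ by its values on coordinate vectors. If $i$ of the arguments, say $v_1,\dots,v_i$, lie in one space $V_l$, put
\[
T(v_1,\dots,v_i,w)=w^\top\Gamma\,q_{l,i}(v_1,\dots,v_i).
\]
Otherwise let $T$ take the value $\epsilon\mu'$, where $\mu'$ is another large rational. The index $l$ is unique because $i\ge2$. If $w$ also lies in $V_l$, then \eqref{eq:rank} and \eqref{eq:gram} show that the value is symmetric in all $i+1$ arguments. So $T$ is well defined.

Let $A_i$ be the supersymmetric tensor of the form $T(E^{-1}\cdot,\dots,E^{-1}\cdot)$. For $v\in V_l$ and every $w$ we have $(Ew)^\top\A(Ev)=w^\top\Gamma Q_l(v)=(Ew)^\top EQ_l(v)$. Therefore
\begin{equation}\label{eq:conj}
\A(Ev)=EQ_l(v)\qquad(v\in V_l).
\end{equation}

\emph{Step 3: positivity.} Write $T=T^0+\epsilon T^1+O(\epsilon^2)$. The entries of $T^0$ are positive when $i$ arguments lie in some $V_l$ and the remaining one lies in $V_{l+1}$. The corresponding entries of $A_i$ are positive for small $\epsilon$. All other entries of $T^0$ vanish. For these, it suffices to show that the coefficient of $\epsilon$ in $A_i$, namely
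\[
T^1(u_0,\dots,u_i)-\sum_{j=0}^iT^0(u_0,\dots,Zu_j,\dots,u_i),
\]
is positive. There are three cases.

Suppose that all arguments lie in $V_l$. By \eqref{eq:rank}, the coefficient is $(\bar s+2-(i+1))\,\kappa_l\prod_j\rho_l^\top u_j>0$.

Suppose that $v_1,\dots,v_i\in V_l$ and $w\in V_{l'}$ with $l'\ne l,l+1$. Write $q=q_{l,i}(v_1,\dots,v_i)$. Then $T^1=w^\top(Z+Z^\top)q$. Subtracting the term in which $Z$ acts on $w$ leaves $w^\top Z_{l',l+1}q>0$. The terms in which $Z$ acts on some $v_j$ vanish unless $i=2$ and $l'=l-1$. In that case they involve only $Z_{l-1,l}$, which does not depend on $\mu$. Since $L\ge4$, all entries of $Z_{l-1,l+1}$ equal $\mu$. So the coefficient is positive for large $\mu$.

In the remaining case $T^1=\mu'$, and we choose $\mu'$ large after $\mu$. Finally we choose $\epsilon$ small.

Put $\Phi=E_0J$, and let $\Pi$ be $E^{-1}$ followed by the projection onto $V_0$ and by $M$. The identity in \eqref{eq:real} follows from \eqref{eq:fact} and \eqref{eq:conj}. The inequality holds because $M$ is positive, so that $\|E_0v\|_1\le C\|Mv\|_1$ for $v\ge0$. The last assertion follows since $\A$ is continuous and $\A(0)=0$.
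\end{proof}

The weights can be removed as well.

\begin{lemma}\label{lem:simple}
From positive supersymmetric rational tensors $A_i$, $i\in\cS$, one can compute a connected simple hypergraph with hyperedge sizes $i+1$, rational constants $\beta_i$, and a partition of the vertices into $N$ classes, with the following property. Under \eqref{eq:simple}, the states that are constant on the classes evolve according to $\A$. If $\cS=\{s\}$, one can take $\beta_s=1$ after multiplying all states by a computable rational $r>0$.
\end{lemma}
\begin{proof}
Choose integers $q$ and $P$ such that all entries of the tensors $W_i=qA_i$ are integers in $[1,P]$. The vertices are the triples $(j,a,c)$ with class $j\le N$, residue $a\in\mathbb Z/P\mathbb Z$ and color $c\le\bar s+1$. For $i\in\cS$, a set of $i+1$ vertices with distinct colors and classes $j_0,\dots,j_i$ is a hyperedge if the sum of its residues is congruent to one of $1,\dots,(W_i)_{j_0\cdots j_i}$. Any two vertices of different colors lie in a common hyperedge, so the hypergraph is connected.

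For a state that is constant on the classes, the hyperedges of size $i+1$ contribute $\beta_i\binom{\bar s}{i}P^{i-1}(W_ix^i)_j$ at a vertex of class $j$. So we take $\beta_i^{-1}=\binom{\bar s}{i}P^{i-1}q$. If $\cS=\{s\}$, choose $q=q_0^{s-1}$ and $r=1/(Pq_0)$. Then $\beta_s=r^{s-1}$, and scaling the state by $r$ removes this constant.
\end{proof}

\section{A polynomial system that recognizes every open set}
Next we construct a polynomial map, with coefficients of arbitrary sign, that semidecides the relation $\xi\in U_\theta$ inside a trapping cube. The construction combines classical devices: counter machines \cite{minsky}, piecewise affine machines \cite{ss}, and alternation between computing and copying \cite{bran,gcb}. Related simulations on compact sets are given in \cite{cmp} for flows and in \cite{bournez} for Euler schemes with variable steps. We need a real input, unbounded memory and a strictly invariant cube at the same time, so we give a full proof.

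\begin{prop}\label{prop:sim}
For each $m\ge1$ there exist a cube $K=[-2,2]^p$, a rational polynomial map $f$ with $f(K)\subset\intr K$, disjoint compact sets $K_0,K_1\subset K$, and an injective rational affine map $\iota:[0,1]^{m+1}\to\intr K$ with the following property. For $\theta\in\Theta$ and $\xi\in[0,1]^m$, the orbit of $\iota(\xi,\theta)$ stays in $K_0$ if $\xi\notin U_\theta$, and it meets $K_1$ if $\xi\in U_\theta$.
\end{prop}

\begin{proof}
We first build an Euler scheme $u^+=u+\gamma_tV(u)$ that works for all step sizes $\gamma_t\in(0,\gamma_*]$ with $\sum_t\gamma_t=\infty$. Here $\gamma_*>0$ is a small constant.

\emph{Step 1: a clock that slows down.} Consider the following spiral towards a heteroclinic cycle:
\[
X^+=X+\gamma(1-X^2)(X/2-Y),\qquad Y^+=Y+\gamma(1-Y^2)(X+Y/2).
\]
It preserves $(-1,1)^2$ for $\gamma\le1/4$. Put $\alpha=(1+X)(1+Y)/4$ and $\beta=(1-X)(1-Y)/4$. We claim that there is an absolute constant $\lambda\in(0,1)$ with the following property. For each $\epsilon>0$ there is a rational initial state such that, for every admissible sequence of steps, time splits into consecutive finite intervals $I_0,I_1,\dots$ with
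\begin{equation}\label{eq:clock}
\sum_{t\in I_j}\gamma_t\alpha_t\ge\frac1{\epsilon\lambda^j},\qquad\sum_{t\in I_j}\gamma_t\beta_t\le\epsilon\lambda^j\qquad(j\text{ even}),
\end{equation}
and with $\alpha$ and $\beta$ interchanged for odd $j$.

Write $X=\tanh P$ and $Y=\tanh Q$. Let $(R,\vartheta)$ be polar coordinates of $(P,Q)$, and put $H=\log\cosh P+\log\cosh Q$. The increments are $\Delta P=\gamma(X/2-Y)+O(\gamma^2)$ and $\Delta Q=\gamma(X+Y/2)+O(\gamma^2)$, uniformly in the state. For large $R$ we have $H\asymp R$ and
\[
\Delta H=\tfrac\gamma2(X^2+Y^2)+O(\gamma^2),\qquad
R^2\Delta\vartheta=\gamma\big(PX+QY+\tfrac12(PY-QX)\big)+O(\gamma^2R).
\]
Since $PX+QY\ge|P|+|Q|-2$ and $|PY-QX|\le|P|+|Q|$, it follows that $\Delta H\asymp\gamma$ and $\Delta\vartheta\asymp\gamma/H\asymp\Delta\log H$ when $\gamma_*$ is small.

Start with $X=-Y$ close to $1$, so that $\vartheta=-\pi/4$. Let $I_j$ be the set of times with $\vartheta-j\pi\in[-\pi/4,3\pi/4)$, and let $H_j$ be the value of $H$ at the start of $I_j$. Then $H_j\ge cH_0\lambda^{-j}$ for absolute constants $c>0$ and $\lambda<1$. On $I_j$ we have $H\asymp H_j$ and $\sum\gamma_t\asymp H_j$.

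Let $j$ be even. The quarter turn on which $P,Q\ge0$ has $\sum\gamma_t\asymp H_j$, and there $\alpha\ge1/4$. On all of $I_j$ we have $P+Q\ge0$, so $\beta\le e^{-2\max(P,Q)}\le e^{-R}$. This gives \eqref{eq:clock} for large $H_0$. The case of odd $j$ is symmetric.

\emph{Step 2: a robust piecewise affine machine.} A \emph{cell} is a pair $(j,c)$ with $j\ge2$ and $c\in\{0,2^{-j},\dots,1-2^{-j}\}^m$. Its \emph{core} is $\{\xi:\|\xi-c\|_\infty\le2^{-j}\}$, and its \emph{halo} is $\{\xi:\|\xi-c\|_\infty<2^{2-j}\}$. Counter machines are universal \cite{minsky}. So there is a non-terminating counter program with oracle $\omega$ that inspects exactly those cells whose halo lies in one of the balls defining $U_{\theta(\omega)}$. The cores of these cells cover $U_\theta$. We run this program on finitely many real registers, as follows.
\begin{itemize}
\item A counter with value $n$ is stored as $r=4^{-n}$. It starts at $n=0$ and is incremented or decremented by $r\leftarrow r/4$ or $r\leftarrow4r$.
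\item To read $\omega_j$, set $r_0\leftarrow\theta$. Apply $j$ times the continuous map that equals $4r$ for $r\le1/4$, equals $4r-3$ for $r\ge3/4$, and is affine in between. Then test $r_0$.
\item To inspect $(j,c)$, set $r_1,\dots,r_m\leftarrow0$. Load $c$ by $j$ operations $r_\nu\leftarrow(r_\nu+b_\nu)/2$, where the $b_\nu$ are binary digits. Set $r_0\leftarrow\|\xi-(r_1,\dots,r_m)\|_\infty$ and apply $r_0\leftarrow\sat(2r_0)$ exactly $j-2$ times. Then set $r_*\leftarrow1-r_0$.
\end{itemize}
In the last two routines, $j$ is held in a counter when the routine starts. Every tested register is at most $1/4$ or at least $3/4$. The flag $r_*$ starts at $0$ and is never tested. It stays $0$ if $\xi\notin U_\theta$, and it reaches a value of at least $3/4$ if $\xi\in U_\theta$. After each instruction we insert $\ell-1$ idle ones, where $\lambda^{2\ell}\le1/8$.

Let $z$ consist of the register vector $r$ and one indicator $z_q$ for each program line $q$. Put $\rd(x)=\sat(3x-1)$. Let $g_q$ be the register update of line $q$, followed by $\sat$. One step of the machine is the map $z^+=\mathcal M(z)$ given by
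\[
r^+=\max_q\min\big(\rd(z_q),\,g_q(r,\xi,\theta)\big),\qquad z_{q'}^+=\max_q\min\big(\rd(z_q),\,\chi_{qq'}(r)\big).
\]
Here the operations are componentwise, and $\chi_{qq'}$ is $0$, $1$, $\rd(r_\nu)$ or $1-\rd(r_\nu)$ according to the jump rule of line $q$. The map $\mathcal M$ takes values in the unit cube.

Let $\bar z^j$ be the exact run, and suppose that
\begin{equation}\label{eq:pseudo}
z^0=\bar z^0,\qquad\|z^{j+1}-\mathcal M(z^j)\|_\infty\le\eta\lambda^{2j}.
\end{equation}
Put $\eta'=8\eta/(1-\lambda^2)$. We claim that $\|z^j-\bar z^j\|_\infty\le\eta'$ for all $j$, provided that $\eta'<1/12$. As long as this bound holds, $\rd$ returns exact values on indicators and tested registers, so the correct instruction is executed. The total perturbation from the $i$-th non-idle instruction onwards is at most $\eta'8^{-i}$.

For a counter with value $n$, the product of $4^n$ and the error is not increased by any instruction. After $i$ non-idle instructions we have $n\le i$. So this product never exceeds $\sum_{i\ge1}4^i\eta'8^{-i}=\eta'$. A routine that starts at instruction $i$ has $j\le i$. It overwrites the registers that it uses and amplifies their errors by at most $4^j$. These errors are therefore at most $4^i\eta'8^{-i}\le\eta'$. The claim follows by induction.

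\emph{Step 3: a polynomial Euler scheme.} Maxima and minima can be written with absolute values. So $\mathcal M$ is computed by a finite sequence $\bar y_l=|W_l(z,\bar y_1,\dots,\bar y_{l-1})|$, $l\le l_0$, where each $W_l$ is a rational affine function of its arguments and of $(\xi,\theta)$. Since $\mathcal M\ge0$, we may assume that its components form a subvector $\bar y_{\rm out}$ of $\bar y$. We add to the clock the equations
\[
y_l^+=y_l+\gamma\alpha\big(W_l(z,y_1,\dots,y_{l-1})^2-y_l^2\big),\qquad z^+=z+\gamma\beta(y_{\rm out}-z),\qquad(\xi,\theta)^+=(\xi,\theta),
\]
starting from $y=0$ and $z=\bar z^0$. Below, $C$ denotes constants that depend only on the program.

Observe that $y_l^+=y_l+\gamma\alpha(y_l+|W_l|)(|W_l|-y_l)$. Suppose that all entries of $z$ stay in $[-1,2]$, and let $\gamma_*$ be small. By induction on $l$, we have $0\le y_l\le C$, and $y_l^+$ is a convex combination of $y_l$ and $|W_l|$. If $|W_l|$ stays in some interval, then the distance $\varrho$ from $y_l$ to this interval satisfies $\varrho^+\le\varrho-\gamma\alpha\varrho^2$. Hence $\varrho$ is nonincreasing and is at most $1/\sum\gamma\alpha$, where the sum is over the elapsed steps.

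Let $z^j$ be the value of $z$ at the start of $I_{2j}$, and put $\epsilon_j=\epsilon\lambda^{2j}$. During $I_{2j}$ the vector $z$ moves by at most $C\epsilon_j$. Split $I_{2j}$ into $l_0$ consecutive parts, each with $\sum\gamma\alpha\ge1/(2l_0\epsilon_j)$. By induction on $l$, from the end of the $l$-th part onwards, $y_l$ is within $C\epsilon_j$ of the value $\bar y_l$ computed from $z^j$.

During $I_{2j+1}$ the vector $y$ moves by at most $C\epsilon_j$. So $z$ stays within $C\epsilon_j$ of the segment from $z^j$ to $\mathcal M(z^j)$, and it ends within $C\epsilon_j$ of $\mathcal M(z^j)$.

For small $\epsilon$, these estimates keep the entries of $z$ in $[-1,2]$, by induction on time. They also give \eqref{eq:pseudo} with $\eta=C\epsilon$. We fix such an $\epsilon$, small enough for the errors above to add up to less than $1/12$. Then the full state $u$ stays in a fixed bounded set. Its flag coordinate is always at most $1/3$ if $\xi\notin U_\theta$, and it is at least $2/3$ at some time if $\xi\in U_\theta$. The initial state $u_0(\xi,\theta)$ is affine in $(\xi,\theta)$ and has entries in $[-1,1]$.

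\emph{Step 4: a trapping cube.} Let $u\in\R^{p-1}$ and $e=\deg V$. For $\zeta=(a,b)\in\R\times\R^{p-1}$ put
\[
f(\zeta)=\Big(1+\frac{1-\|\zeta\|_2^2}{16p}\Big)\big(a,\ b+\nu a^{e+1}V(b/a)\big).
\]
This is a polynomial map, and its scalar factor exceeds $3/4$ on $K$. For $\nu=0$ it maps $K$ into $\intr K$, and it maps $K\cap\{\|\zeta\|_2\ge1/2\}$ into $\{\|\zeta\|_2>1/2\}$. By compactness, both properties persist for some small rational $\nu>0$ with $2^e\nu\le\gamma_*$.

Put $\iota=(1,u_0)$. Along an orbit we have $a_t>0$, and $u_t=b_t/a_t$ follows the Euler scheme with steps $\gamma_t=\nu a_t^e$. Every finite sequence of steps extends to an admissible one, so $u_t$ stays in the bounded set of Step 3. Since $\|\zeta_t\|_2\ge1/2$, we get $a_t\ge a_*$ for a constant $a_*>0$. Thus the steps are admissible. If $b_*$ denotes the flag coordinate of $b$, we can take
\[
K_0=K\cap\{a\ge a_*,\ b_*\le a/3\},\qquad K_1=K\cap\{a\ge a_*,\ b_*\ge2a/3\}.\qedhere
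\]
\end{proof}

We shall use $f$ to drive a scalar system. By the Weierstrass theorem, there is a rational polynomial $w$ such that
\[
0<w<1\text{ on }K,\qquad w\le1/20\text{ on }K_0,\qquad w\ge19/20\text{ on }K_1.
\]
Let $\pi(\zeta)\in\R^{2p}$ have the components $(2\pm\zeta_j)/(4p)$, so that $\one^\top\pi=1$.

\begin{lemma}\label{lem:lift}
There is a $d_0$ with the following property. Let $\bar d\ge d\ge d_0$. Let $\varphi(\sigma,w)$ be a polynomial, and let $\phi(\sigma)$ be a vector of polynomials such that
\begin{equation}\label{eq:H}
\phi(\varphi(\sigma,w))=(1-w)^2H_0(\phi(\sigma))+w(1-w)H_1(\phi(\sigma))+w^2H_2(\phi(\sigma)).
\end{equation}
Suppose that $H_1$ is $[d,\bar d]$-positive, and that $H_0$ and $H_2$ have nonnegative rational coefficients and only monomials of degrees in $[d,\bar d]$. Then there is a $[d,\bar d]$-positive map $F$ with
\[
F\big(\phi(\sigma)\otimes\pi(\zeta)\big)=\phi\big(\varphi(\sigma,w(\zeta))\big)\otimes\pi(f(\zeta)).
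\]
\end{lemma}
\begin{proof}
The polynomials $w$, $1-w$ and $\pi_j\circ f$ are positive on $K$. Subtract a small positive constant from each, apply Lemma~\ref{lem:han}, and homogenize with $\one^\top\pi=1$. This writes all of them as positive forms in $\pi$ of a common degree $r$. Put $d_0=3r$.

In each component of the right-hand side, multiply the terms of degree $a$ in $\phi$ by $(\one^\top\pi)^{a-3r}$. The result is a combination, with positive coefficients, of all monomials of bidegree $(a,a)$ in $(\phi,\pi)$ for $d\le a\le\bar d$. The monomials of degree $a$ in the variables $x_{ij}=\phi_i\pi_j$ map onto these monomials. Sharing each coefficient equally among its preimages defines $F$.
\end{proof}

\section{Domains of attraction on uniform hypergraphs}\label{sec:uni}
The scalar system for the uniform case is
\begin{equation}\label{eq:gate1}
\sigma^+=\big(\tfrac18+w\big)g_d(\sigma),\qquad g_d(\sigma)=1+\sigma+\cdots+\sigma^d .
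\end{equation}
It has a trapping interval for small $w$ and escapes to infinity for $w$ close to $1$. To realize it by a positive map, we need a coordinate that is positive for all $\sigma\geq 0$ but decreases near the trapping interval. Put $R=10^7$ and
\[
\psi(u,\sigma)=R^2u^2-Ru\sigma+\sigma^2 .
\]
Let $T_e$ be the convex cone of binary forms of degree $e$ generated by the products $u^a\sigma^b\psi^c$ with $a+b+2c=e$. We identify forms with polynomials in $\sigma$ by setting $u=1$. Then $T_e\subset T_{e+1}$ and $T_eT_{e'}\subset T_{e+e'}$.

A polynomial lies in $\intr T_e$ exactly when it is the sum of an element of $T_e$ and a polynomial whose $e+1$ coefficients are all positive. Hence products of interior points are interior points. Moreover, every rational point of $\intr T_{2d}$ is a positive form of degree $d$ in $(u^2,u\sigma,\sigma^2,\psi)$. Indeed, the monomials of degree $d$ in these four quadratics are the generators of $T_{2d}$, and a small multiple of their sum can be subtracted from an interior point.

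\begin{lemma}\label{lem:cone}
Let $c>0$, and let $\chi$ be a quadratic polynomial that is positive on $[0,\infty)$ and has a positive leading coefficient. For all large $d$,
\[
\text{(a)}\ \ dR/4-d\sigma+cg_d\in\intr T_d,\qquad\qquad\text{(b)}\ \ \chi(g_d)\in\intr T_{2d}.
\]
\end{lemma}
\begin{proof}
Let $\|\cdot\|$ be the sum of the absolute values of the coefficients in $\sigma$. We first construct, for each $n\ge1$, a polynomial
\begin{equation}\label{eq:bn}
b_n=R/4-\sigma+E_n\in T_{17n},\qquad\|E_n\|\le2^{-n}.
\end{equation}
Put $x=\sigma/R$ and $h=8n$, so that $\psi=R^2(1-x+x^2)$. Write $(1-x+x^2)^{-h}=\sum_ja_jx^j$. Differentiation gives
\[
(j+1)a_{j+1}=(h+j)a_j-(2h+j-1)a_{j-1},\qquad a_0=1,\quad a_{-1}=0.
\]
If $0\le4a_{j-1}\le a_j$ and $j<n$, then $(j+1)a_{j+1}\ge(h+j)a_j/2\ge4(j+1)a_j$. So the polynomial $S_n=\sum_{j\le n}(a_j-4a_{j-1})x^j$ has nonnegative coefficients. The recurrence also gives $a_j\le\binom{h+j-1}{j}\le2^{h+j-1}$ for $j\le n$. Thus the coefficients of $S_n$ sum to at most $2^{9n}$.

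The product $(1-x+x^2)^hS_n$ lies in $T_{17n}$ and equals $1-4x$ plus terms of degree greater than $n$. These terms have norm at most $3^{8n}2^{9n}R^{-n-1}\le2^{-n}/R$. Multiplying by $R/4$ gives \eqref{eq:bn}.

(a) Take $n=\lfloor d/17\rfloor$. The polynomial equals $db_n+(cg_d-dE_n)$. For large $d$, the second summand has positive coefficients.

(b) Write $\chi(y)=\chi_0+\chi_1y+\chi_2y^2$. Choose $\kappa\in(0,\chi_2]$ with $\chi(y)>\kappa y$ for $y\ge0$. Expand $\chi(1/(1-\sigma))=\sum_je_j\sigma^j$. For $j\ge1$ we have $e_j=\chi_1+(j+1)\chi_2$, which tends to infinity.

The partial sums $p_J=\sum_{j\le J}(e_j-\kappa)\sigma^j$ are eventually nondecreasing in $J$ on $[0,R/4]$. For $\sigma<1$ their limit is $\chi(y)-\kappa y>0$, where $y=1/(1-\sigma)$. For $\sigma\ge1$ their limit is infinite. By compactness, we can fix $J$ such that $p_J>0$ on $[0,R/4]$ and $e_j\ge\kappa$ for $j>J$.

By Lemma~\ref{lem:han}, $p_J$ is a nonnegative combination of products $\sigma^a(R/4-\sigma)^b$. Replace $R/4-\sigma$ by $b_n$ for a fixed large $n$. This gives $\tilde p\in T_e$ with $\|\tilde p-p_J\|<\kappa$, where $e$ does not depend on $d$.

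The coefficient of $\sigma^j$ in $\chi(g_d)$ is $e_j$ for $j\le d$, and it is at least $\chi_2$ for $d<j\le2d$. So for $d\ge\max(J,e)$, all $2d+1$ coefficients of $\chi(g_d)-p_J$ are at least $\kappa$. Hence all coefficients of $\chi(g_d)-\tilde p$ are positive.
\end{proof}

\begin{thm}\label{thm:uni}
Let $k\ge3$ and $m\ge1$. There exist a positive supersymmetric rational tensor $A\in\R^{[k,N]}$ and an injective rational affine map $\delta:[0,1]^{m+1}\to\R^N_{++}$ such that, for system \eqref{eq:uni} and all $\theta\in\Theta$ and $\xi\in[0,1]^m$, the following hold.
\begin{enumerate}
\item[(i)] If $\xi\notin U_\theta$, then $\delta=\delta(\xi,\theta)$ has a bounded orbit, $\delta\in\partial\D$, and $\B(\delta)\subset\D$.
\item[(ii)] If $\xi\in U_\theta$, then $\delta=\delta(\xi,\theta)$ has an unbounded orbit, $\delta\notin\overline\D$, and $\B(\delta)\not\subset\D$.
\end{enumerate}
In particular, every closed subset of $[0,1]^m$ equals $\{\xi:\delta(\xi,\theta)\in\partial\D\}$ for some $\theta$. The same statements hold for \eqref{eq:simple} on a connected simple $k$-uniform hypergraph with $\beta_{k-1}=1$.
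\end{thm}

\begin{proof}
Put $c_0=1/8$ and $c_1=9/8$, so that $\frac18+w=(1-w)c_0+wc_1$. For $i,j\in\{0,1\}$, the quadratic
\[
\chi_{ij}(y)=R^2-\tfrac12R(c_i+c_j)y+c_ic_jy^2
\]
has a negative discriminant. Fix $d=(k-1)^L\ge d_0$, with $L\ge4$ even and so large that Lemma~\ref{lem:cone} applies to $c_0$, $c_1$ and all $\chi_{ij}$.

Let $G(h,\sigma)$ be the homogenization of $g_d$. The homogenization of \eqref{eq:gate1} is $(h,\sigma)^+=(h^d,(\frac18+w)G)$. We change coordinates to $(u,\sigma)$, where $u=h+\eta\sigma$ and $\eta>0$ is a small rational. The update becomes $(1-w)(u_0,\sigma_0)+w(u_1,\sigma_1)$, where
\[
\sigma_i=c_iG,\qquad u_i=h^d+\eta c_iG .
\]
Regard these as forms in $(u,\sigma)$ and set $u=1$, so that $h=1-\eta\sigma$. Then
\[
\sigma_i=c_ig_d+O(\eta),\qquad u_i=(1-\eta dR/4)+\eta\big(dR/4-d\sigma+c_ig_d+O(\eta)\big).
\]
By Lemma~\ref{lem:cone}(a), all four forms lie in $\intr T_d$ for small $\eta$.

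Now polarize each of the quadratics $u^2$, $u\sigma$, $\sigma^2$ and $\psi$, and evaluate it at the pair $(u_i,\sigma_i),(u_j,\sigma_j)$. For the first three, the result lies in $\intr T_{2d}$ because it is an average of products of interior points. For $\psi$, the result is $\chi_{ij}(g_d)+O(\eta)$. This lies in $\intr T_{2d}$ for small $\eta$, by Lemma~\ref{lem:cone}(b). So all these forms are positive forms of degree $d$ in the four quadratics.

These are identities between binary forms, so we may evaluate them at $h=1$. They show that \eqref{eq:gate1} satisfies \eqref{eq:H} with $\bar d=d$ and
\[
\phi(\sigma)=\big(u^2,\ u\sigma,\ \sigma^2,\ \psi(u,\sigma)\big),\qquad u=1+\eta\sigma .
\]
Lemma~\ref{lem:lift} yields a positive form $F$ of degree $d$.

Consider the initial state $x(\xi,\theta)=\phi(1/2)\otimes\pi(\iota(\xi,\theta))$. It is positive, and it is affine and injective in $(\xi,\theta)$. Its $F$-orbit is $\phi(\sigma(t))\otimes\pi(\zeta(t))$, whose $1$-norm is $\one^\top\phi(\sigma(t))\ge1+\sigma(t)^2$.

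If $\xi\notin U_\theta$, then $\frac18+w\le\frac14$ at all times. Since $g_d\le2$ on $[0,1/2]$, we get $0<\sigma(t)\le1/2$ for all $t$. So the orbit is bounded and does not tend to the origin.

If $\xi\in U_\theta$, then $\frac18+w\ge1$ at some time, and the next value of $\sigma$ is at least $1$. From then on $\sigma^+\ge d\sigma/8\ge2\sigma$. So the orbit is unbounded.

Apply Theorem~\ref{thm:real} with $\mathcal X=x([0,1]^{m+1})$, and put $\delta=\Phi x$. Lemma~\ref{lem:basic} gives (i) and (ii), and (U1) gives the statement on closed sets. Finally, Lemma~\ref{lem:simple} copies the orbits of all positive multiples of $\delta$ to a simple hypergraph. So the hypotheses of Lemma~\ref{lem:basic}(a) and (b) carry over to it.
\end{proof}

\begin{cor}\label{cor:box}
Let $k\ge3$, and let $A$ be the tensor of Theorem~\ref{thm:uni}.
\begin{enumerate}
\item[(a)] The set of positive rational vectors $\delta$ with $\B(\delta)\subset\D$ is $\Pi^0_1$-complete, and hence undecidable.
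\item[(b)] There is a positive rational $\delta$ with $\B(\delta)\subset\D$ such that no forward invariant semialgebraic set $S$ satisfies $\B(\delta)\subset S\subset\D$.
\item[(c)] No algorithm decides, given a connected simple $k$-uniform hypergraph and a rational $r>0$, whether the cube $\max_j|x_j|<r$ lies in the domain of attraction of \eqref{eq:simple} with $\beta_{k-1}=1$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) By Lemma~\ref{lem:basic}, the complement of this set is recursively enumerable. By (U2), the halting problem reduces to the complement.

(b) Fix the number and degrees of the polynomials that define $S$, and their Boolean combination. Consider the statement that some forward invariant $S\supset\B(\delta)$ of this format exists, with $S\cap\R^N_+$ bounded. This is a first-order sentence over the reals, so it is decidable \cite{tarski}. If it is true, then Lemma~\ref{lem:basic}(a), applied to $\mu\delta$ for $\mu<1$, gives $\B(\delta)\subset\D$. Conversely, Lemma~\ref{lem:basic}(c) shows that $S\cap\R^N_+$ is bounded for every $S\subset\D$. If (b) were false, then a search through all formats would enumerate the set in (a). This is impossible.

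(c) Given a positive rational $\delta$, choose $\nu$ such that all $m_j=\nu\delta_j^2$ are positive integers. Replace node $j$ by $m_j$ copies. To each $k$-tuple of copies of $j_1,\dots,j_k$, assign the weight $\nu A_{j_1\cdots j_k}\prod_{l}(\delta_{j_l}/m_{j_l})$. The new tensor is positive and supersymmetric. If $x(t)$ is the $A$-orbit of $\delta$, then the new orbit of $\one$ has the value $x_j(t)/\delta_j$ at every copy of $j$. Now apply Lemmas~\ref{lem:basic} and~\ref{lem:simple} and part (a).
\end{proof}

\begin{remark}
Part (b) shows that the conservatism in \cite{cui} is not a defect of Perron-Z-eigenvectors. For this tensor, some valid box is missed by every semialgebraic Lyapunov function. This includes sums of squares of any degree and piecewise polynomial functions.
\end{remark}

\section{Domains of attraction on non-uniform hypergraphs}\label{sec:non}
In Theorem~\ref{thm:uni}, an accepting orbit leaves the boundary of $\D$ towards infinity. With two hyperedge sizes, it can be sent to the origin instead.

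\begin{thm}\label{thm:non}
Let $k\ge3$ and $m\ge1$. There exist positive supersymmetric rational tensors $A_{k-1},A_k$ and an injective rational affine map $\delta:[0,1]^{m+1}\to\R^N_{++}$ such that, for system \eqref{eq:non},
\[
\{\xi\in[0,1]^m:\ \delta(\xi,\theta)\in\D\}=U_\theta\qquad\text{for every }\theta\in\Theta ,
\]
and all these initial states have bounded orbits. In particular, every relatively open subset of $[0,1]^m$ is such a section of $\D$, and the set of positive rational points of $\D$ is $\Sigma^0_1$-complete. The same statements hold for \eqref{eq:simple} on a connected simple hypergraph with hyperedges of sizes $k$ and $k+1$ and rational coupling constants.
\end{thm}

\begin{proof}
Let $d=(k-1)^L$ and $\bar d=k^L$, where $L$ is even and so large that $\bar d\ge2d$ and $d\ge d_0$. Put $b=\lfloor d/4\rfloor$. Let $\Omega(\sigma)$ be the probability of at least $d$ successes in $d+b$ independent trials with success probability $\sigma$. Waiting for the $d$-th success, or for the $(b+1)$-th failure, gives
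\begin{equation}\label{eq:omega}
\Omega=\sigma^d\sum_{j=0}^{b}\binom{d+j-1}{j}(1-\sigma)^j,\qquad
1-\Omega=(1-\sigma)^{b+1}\sum_{j=0}^{d-1}\binom{b+j}{j}\sigma^j .
\end{equation}
We use the scalar system $\sigma^+=(1-w)\Omega(\sigma)$ and the two coordinates $\phi_\pm=\sigma(1\pm\sigma)$.

Let $T$ be the cone generated by the monomials in $\phi_\pm$ of degrees in $[d,\bar d]$. Since $\sigma=(\phi_++\phi_-)/2$, we have $\sigma^a(1-\sigma)^j=\sigma^{a-j}\phi_-^j\in T$ whenever $j\le a$ and $d\le a\le\bar d$. As $2b+1\le d$, it follows from \eqref{eq:omega} that $\Omega-\sigma^d$, $\Omega^2$ and $\Omega(1-\Omega)$ lie in $T$.

The identity $\sigma^a-\sigma^{a+1}=\sigma^{a-1}\phi_-$ shows that $\sigma^d-\sigma^a\in T$ for $d\le a\le\bar d$. Also, $\sigma^a$ is a positive form of degree $a$ in $\phi_\pm$. Averaging over $a$ writes $\sigma^d$, and hence $\Omega$, as a $[d,\bar d]$-positive polynomial in $\phi_\pm$. Finally,
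\[
\phi_\pm(\sigma^+)=w(1-w)\,\Omega+(1-w)^2\,\Omega(1\pm\Omega).
\]
So \eqref{eq:H} holds, and Lemma~\ref{lem:lift} yields a $[d,\bar d]$-positive map $F$.

Start at $x(\xi,\theta)=\phi(9/10)\otimes\pi(\iota(\xi,\theta))$. Along the orbit we have $0<\sigma(t)<1$, and the $1$-norm of the state is $2\sigma(t)$. Since $d/(d+b)\to4/5$, the law of large numbers gives $\Omega\ge19/20$ on $[9/10,1]$ for large $L$.

If $\xi\notin U_\theta$, then $\sigma\ge9/10$ implies $\sigma^+\ge(19/20)^2>9/10$ at every step. So the orbit does not tend to the origin.

If $\xi\in U_\theta$, then $\sigma\le1/20$ at some time. For $\sigma\le1/20$ we have $\Omega\le\binom{d+b}{d}\sigma^d\le(4\sigma)^d\le\sigma/2$. So the orbit tends to the origin.

Theorem~\ref{thm:real}, with $\mathcal X=x([0,1]^{m+1})$ and $\delta=\Phi x$, gives the tensors. Lemma~\ref{lem:simple} gives the simple hypergraph. The statement on open sets follows from (U1). The rational points of $\D$ are recursively enumerable, because $\D$ contains a ball around the origin. By (U2), the halting problem reduces to membership of a positive rational point in $\D$.
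\end{proof}

\section{Further discussions}
\emph{Approximation remains possible.} Let $F(x)=Ax^{k-1}$ with $A$ positive. By the bounds in Lemma~\ref{lem:basic}(c), the limit
\[
\mathcal G(\delta)=\lim_{t\to\infty}(k-1)^{-t}\log\|F^t(\delta)\|_1
\]
exists and is approached at an explicit geometric rate. This is the classical Green function of a homogeneous map \cite{hp}. The largest box of shape $\delta$ in $\D$ is $\B(e^{-\mathcal G(\delta)}\delta)$, so its size can be computed to any accuracy. Corollary~\ref{cor:box} says that the exact comparison $\mathcal G(\delta)\le0$ cannot be decided. In particular, the size of the largest box is not always an algebraic number computable from the data, as the estimates in \cite{cui} are.

\emph{Cases not covered.} Our systems have no pairwise term, which the model in \cite{cui} allows. We do not know whether Theorem~\ref{thm:non} holds in the presence of a positive symmetric pairwise term. For uniform hypergraphs we have proved undecidability of box inclusion, of boundedness of an orbit, and of membership in $\partial\D$. Decidability of membership in the open set $\D$ is left open in that case. The number of nodes in our constructions is very large, and we have not tried to reduce it.

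\section{Conclusions}
We have determined which affine sections can occur for domains of attraction of discrete-time polynomial systems on undirected hypergraphs with positive weights. Every closed subset of a cube occurs as a section of the boundary in the uniform case. Every relatively open subset occurs as a section of the domain when two consecutive hyperedge sizes, both at least three, are present. As a consequence, the exact criteria known for graphs and for orthogonally decomposable tensors have no computable extension to this class.

\end{document}
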